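# Convex Multi-Task Feature Learning with Arbitrary Symmetric Penalties

Claude

*Autonomous unpublished manuscript*

**Summary.** Argyriou, Evgeniou and Pontil proved that learning orthogonal features for several tasks is equivalent to a convex problem when the feature magnitudes are penalized by the 1-norm. We determine what becomes of this equivalence for an arbitrary symmetric norm. The resulting non-convex regularizer is always within a factor $O((\log\log r)^{3/2})$ of a convex one, where $r$ is the rank of the matrix of task parameters, and this order is optimal. The factor is an absolute constant for ordered weighted and Orlicz norms, and it equals one on a class containing the 1-norm. We also show that polynomially many convex problems achieve an absolute constant for every symmetric norm. Unless P = NP, no polynomial-time method brings this constant arbitrarily close to one.

**Key words:** Convex Relaxation, Majorization, Multi-Task Learning, Regularization, Symmetric Norms.

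## 1 Introduction

In multi-task feature learning, the parameters of $T$ linear predictors on $\mathbb R^d$ are written as $W=UA$. The orthogonal matrix $U$ holds the shared features, and the Euclidean norm of the $i$-th row of $A$ measures how much the tasks use feature $i$. Argyriou, Evgeniou and Pontil [2] penalize the sum of these row norms. Their main theorem states that the joint problem in $A$ and $U$, although non-convex, is equivalent to a convex problem, which reduces to trace norm regularization.

Since the features have no prescribed order, any symmetric norm of the row norms is a natural penalty. Later work has developed spectral regularizers for the $p$-norms with $p\le2$ [3] and for the $k$-support and box norms [14]. With each of these penalties the best features are the left singular vectors of $W$, which accounts for convexity. This fails for other common penalties, such as the ordered weighted norms of [5, 6]. For them, eliminating $U$ can leave a non-convex regularizer even when $d=T=2$.

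In this paper we treat all symmetric norms. Our contributions are the following.

- We prove that the feature learning regularizer is within a factor $O((\log\log\min\{d,T\})^{3/2})$ of a norm, and we construct penalties which attain this order.
- We reduce the factor to an absolute constant for ordered weighted and Orlicz norms.
- We give an algorithm which, for every symmetric norm, solves the non-convex problem within a constant factor by means of polynomially many convex problems.
- We prove that approximation within a certain constant factor is NP-hard, already for the square loss.

Section 2 formulates the problem. Section 3 proves the main theorem, and Section 4 presents the algorithm and the hardness result. Section 5 discusses related work and open questions. Two proofs are deferred to the appendices.

## 2 Learning Features with a Symmetric Penalty

### 2.1 Notation

Let $\mathbb N_n=\{1,\dots,n\}$ and let $\mathbf O^d$ be the set of orthogonal $d\times d$ matrices. For $A\in\mathbb R^{d\times T}$, the vector $b(A)\in\mathbb R^d_+$ lists the Euclidean norms of the rows. The vector $\sigma(A)\in\mathbb R^d_+$ lists the singular values in nonincreasing order, padded with zeros. The trace and Frobenius norms are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_F$.

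A vector is *sorted* if it is nonnegative and nonincreasing. If $x^\downarrow$ is the sorted rearrangement of $(|x_i|)$, we put
$$S_k(x)=\sum_{i\le k}x_i^\downarrow,\qquad \tau_k(x)=\Big(\sum_{i>k}(x_i^\downarrow)^2\Big)^{1/2},\qquad 0\le k\le d .$$
For $x,y\in\mathbb R^d_+$, we write $x\prec y$ if $S_k(x)\le S_k(y)$ for all $k$, with equality at $k=d$. Squares of vectors are taken componentwise.

A norm $\varphi$ on $\mathbb R^d$ is *symmetric* if it is invariant under signed permutations. We use three classical facts [4, 13].

- (Ky Fan) If $S_k(x)\le S_k(y)$ for all $k$, then $\varphi(x)\le\varphi(y)$.
- (von Neumann) The function $\varphi(\sigma(\cdot))$ is a norm on matrices.
- (Schur–Horn) A vector $b\in\mathbb R^d_+$ equals $b(U^\top W)$ for some $U\in\mathbf O^d$ if and only if $b^2\prec\sigma(W)^2$. Such a $U$ can be constructed from a singular value decomposition by plane rotations.

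### 2.2 Problem Formulation

Task $t$ has examples $(x_{ti},y_{ti})\in\mathbb R^d\times\mathbb R$, $i\in\mathbb N_m$. Let $L$ be a nonnegative loss, convex in its second argument. For $W$ with columns $w_t$, set
$$\mathcal L(W)=\sum_{t=1}^T\sum_{i=1}^mL(y_{ti},\langle w_t,x_{ti}\rangle).$$
Given a symmetric norm $\varphi$ and $\gamma>0$, we study the problem
$$\min\big\{\mathcal E(A,U):=\mathcal L(UA)+\gamma\,\varphi(b(A))^2\ :\ U\in\mathbf O^d,\ A\in\mathbb R^{d\times T}\big\}.\tag{1}$$
The problem of [2] is the case $\varphi=\|\cdot\|_1$. Problem (1) amounts to minimizing $\mathcal L(W)+\gamma\Omega(W)^2$, where
$$\Omega(W)=\min_{U\in\mathbf O^d}\varphi(b(U^\top W)).\tag{2}$$

The function $\Omega$ need not be convex. Take $d=T=2$ and $\varphi=\|\cdot\|_1+\|\cdot\|_\infty$. The attainable sorted row norms form a circular arc on which $\varphi$ is a concave function of the angle. The minimum is therefore at an endpoint, and
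$$\Omega(\operatorname{Diag}(7,t))=\min\Big\{14+t,\ 3\sqrt{(49+t^2)/2}\Big\},\qquad 0\le t\le7 .$$
The values at $t=0,1,2$ are $14$, $15$ and $15.44\ldots$, so neither $\Omega$ nor $\Omega^2$ is convex.

Let $\overline\Omega$ be the norm whose unit ball is the convex hull of the compact set $\{\Omega\le1\}$. We compare (1) with the convex problem
$$\min\big\{\mathcal R(W):=\mathcal L(W)+\gamma\,\overline\Omega(W)^2\ :\ W\in\mathbb R^{d\times T}\big\}.\tag{3}$$

## 3 The Convex Problem and Its Optimal Gap

We first state the main result. Put
$$\kappa(r)=\big(\ln\ln(r+15)\big)^{3/2}.$$
An *ordered weighted norm* has the form $\sum_i\omega_ix_i^\downarrow$ with $\omega\neq0$ sorted. An *Orlicz norm* has unit ball $\{x:\sum_i\Phi(|x_i|)\le1\}$, where $\Phi:\mathbb R_+\to\mathbb R_+$ is convex and increasing and $\Phi(0)=0$.

**Theorem 1.** *There are absolute constants $C\geq 1$ and $c>0$ for which the following hold.*

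*(a) For every symmetric norm $\varphi$ and every $W$,*
$$\overline\Omega(W)\le\Omega(W)\le C\kappa(\operatorname{rank}W)\,\overline\Omega(W).\tag{4}$$
*In particular, every solution $\hat W$ of (3) has a factorization $\hat W=\hat U\hat A$, $\hat U\in\mathbf O^d$, such that*
$$\min\mathcal R\le\min\mathcal E\le\mathcal E(\hat A,\hat U)\le C^2\kappa(\operatorname{rank}\hat W)^2\min\mathcal R .$$

*(b) For all $d,T$ there are a symmetric norm $\varphi$ and a matrix $W\ne0$ with*
$$\Omega(W)\ge c\,\kappa(\min\{d,T\})\,\overline\Omega(W).$$

*(c) The factor in (4) may be replaced by $20$ for ordered weighted norms and by $8$ for Orlicz norms. It may be replaced by $1$ if*
$$x^2\prec y^2\quad\Longrightarrow\quad\varphi(x)\ge\varphi(y).\tag{5}$$
*In this last case $\Omega=\varphi\circ\sigma$, and any orthonormal eigenbasis of $\hat W\hat W^\top$ can serve as $\hat U$.*

Condition (5) holds whenever $\varphi(x)^2$ is a concave function of $x^2$. This covers the $p$-norms with $p\le2$ and the norms of [14]. For the 1-norm, part (c) is Theorem 1 of [2] in its trace norm form.

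Part (b) applies to every convex relaxation of the regularizer. Indeed, $W$ is a convex combination of matrices on which $\Omega\le\overline\Omega(W)$, so each convex minorant of $\Omega^2$ is at most $\overline\Omega^2$. The gap also appears in the optimal values. With the square loss, inputs $\lambda e_i$ and outputs $\lambda W_{it}$, the values of (1) and (3) tend to $\gamma\Omega(W)^2$ and $\gamma\overline\Omega(W)^2$ as $\lambda\to\infty$.

### 3.1 The Upper Bound

The proof uses three lemmas. The first two construct features whose penalty is controlled by a given vector $b$.

**Lemma 1.** *If $\tau_k(\sigma(W))\le\tau_k(b)$ for $0\le k<d$, then $\Omega(W)\le\varphi(b)$.*

*Proof.* Let $\sigma=\sigma(W)$ and assume that $b$ is sorted. Choose $\theta\ge0$ such that the vector $z_i=\min\{b_i,\theta\}$ has $\|z\|_2=\|\sigma\|_2$. Let $p$ be the number of entries of $b$ exceeding $\theta$. For $k\ge p$ we have $\tau_k(z)=\tau_k(b)$, hence $S_k(z^2)\le S_k(\sigma^2)$. For $k<p$,
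$$S_k(z^2)=\tfrac kpS_p(z^2)\le\tfrac kpS_p(\sigma^2)\le S_k(\sigma^2).$$
Thus $z^2\prec\sigma^2$, and the Schur–Horn theorem gives $\Omega(W)\le\varphi(z)\le\varphi(b)$. □

The hypothesis of Lemma 1 is not convex in $W$. To obtain a convex one, we use the $K$-functional of interpolation theory. For $k\in\mathbb N_d$, let
$$K_k(x)=\min_v\big\{\|v\|_1+\sqrt k\|x-v\|_2\big\},\qquad K_k(W)=\min_V\big\{\|V\|_{\rm tr}+\sqrt k\|W-V\|_F\big\}.$$
These are norms. Given a decomposition of $b(U^\top W)$, split the rows of $U^\top W$ in the same proportions. Since $\|V\|_{\rm tr}\le\|b(V)\|_1$, this gives
$$K_k(W)\le K_k(b(U^\top W))\qquad\text{for all }U\in\mathbf O^d.\tag{6}$$
In particular $K_k(W)\le K_k(\sigma(W))$. Equality holds, because $K_k\circ\sigma$ is a norm dominated by both $\|\cdot\|_{\rm tr}$ and $\sqrt k\|\cdot\|_F$.

We also need the following form of Holmstedt's estimate [11]:
$$\max\{S_k(x),\sqrt k\,\tau_{k-1}(x)\}\le K_k(x)\le Q_k(x):=S_k(x)+\sqrt k\,\tau_k(x).\tag{7}$$
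For the upper bound, let $v$ retain the $k$ largest entries of $x$. For the lower bound, note that every $v$ satisfies $S_k(x)\le\|v\|_1+\sqrt k\|x-v\|_2$ and
$$\tau_{k-1}(x)\le\tau_{k-1}(v)+\|x-v\|_2,\qquad \tau_{k-1}(v)^2\le v_k^\downarrow\|v\|_1\le\|v\|_1^2/k .$$

**Lemma 2.** *If $K_k(W)\le Q_k(b)$ for $1\le k\le\operatorname{rank}W$, then $\Omega(W)\le4\varphi(b)$.*

*Proof.* Let $\sigma=\sigma(W)$ and let $b$ be sorted. The sequence $\min\{S_k(\sigma),2S_k(b)\}$ is concave and nondecreasing in $k$. It therefore equals $S_k(x)$ for a sorted vector $x$, and $\varphi(x)\le2\varphi(b)$.

Suppose that $x_i<\sigma_i$. Then $i\le\operatorname{rank}W$. Also $S_i(\sigma)>2S_i(b)$, since otherwise $x_i=S_i(\sigma)-S_{i-1}(x)\ge\sigma_i$. By (7),
$$2S_i(b)<K_i(\sigma)\le S_i(b)+\sqrt i\,\tau_i(b).$$
Hence $K_i(\sigma)\le2\sqrt i\,\tau_i(b)$, and (7) gives $\tau_{i-1}(\sigma)\le2\tau_i(b)$.

Now fix $k$ and split the sum $\tau_k(\sigma)^2$ at the first index $i>k$ with $x_i<\sigma_i$, if there is one. We obtain
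$$\tau_k(\sigma)^2\le\tau_k(x)^2+4\tau_k(b)^2\le\tau_k(x+2b)^2 .$$
By Lemma 1, $\Omega(W)\le\varphi(x+2b)\le4\varphi(b)$. □

The third lemma is the source of the exponent $3/2$.

**Lemma 3.** *Let $\alpha$ be a probability vector and let $t_{jl}\ge0$ for $l\in\mathbb N_p$. There is a vector $\beta\ge0$ such that*
$$\sum_j\beta_j^2t_{jl}^2\ge\Big(\sum_j\alpha_jt_{jl}\Big)^2\quad(l\in\mathbb N_p),\qquad\|\beta\|_1\le4\sqrt{2\ln(4p)}\,\big(1+\ln(4p+4)\big).$$

*Proof.* By Carathéodory's theorem we may assume, without changing the numbers $\mu_l=\sum_j\alpha_jt_{jl}$, that there are at most $p+1$ indices $j$. Let $g,g_1,g_2,\dots$ be independent standard Gaussian variables. Put $\theta=\sqrt{2\ln(4p)}$ and $\beta_j=\theta\alpha_j/|g_j|$.

The classical identity $\mathbb E\,e^{-s/g^2}=e^{-\sqrt{2s}}$, $s\ge0$, shows that $\sum_j\beta_j^2t_{jl}^2$ has the law of $\theta^2\mu_l^2/g^2$. Thus one of the $p$ inequalities fails with probability at most $p\,\mathbb P(|g|>\theta)\le pe^{-\theta^2/2}=1/4$.

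Let $\eta=1/(4p+4)$. The density of $|g|$ is at most one, so $\min_j|g_j|<\eta$ with probability at most $1/4$, and
$$\mathbb E\sum_j\alpha_j|g_j|^{-1}\mathbf 1_{\{|g_j|\ge\eta\}}\le1+\ln(1/\eta).$$
By Markov's inequality, this sum exceeds four times the right side with probability at most $1/4$. With positive probability none of the three bad events occurs, and then $\beta$ has the required properties. □

*Proof of Theorem 1(a).* Only the second inequality in (4) needs proof. Suppose that $\overline\Omega(W)=1$. Write $W=\sum_j\alpha_jW_j$ as a convex combination with $\Omega(W_j)\le1$. By (6), there are sorted vectors $b^{(j)}$ such that
$$\varphi(b^{(j)})\le1,\qquad K_k(W)\le\sum_j\alpha_jK_k(b^{(j)})\quad\text{for all }k.\tag{8}$$

Let $r=\operatorname{rank}W$ and $p=\lfloor\log_2r\rfloor+1$. Apply Lemma 3 with $t_{jl}=\tau_{2^{l-1}}(b^{(j)})$, and put $b=\sum_j(\alpha_j+\beta_j)b^{(j)}$. All the summands are sorted. Hence, for each power of two $k\le r$,
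$$S_k(b)\ge\sum_j\alpha_jS_k(b^{(j)}),\qquad \tau_k(b)\ge\Big(\sum_j\beta_j^2\tau_k(b^{(j)})^2\Big)^{1/2}\ge\sum_j\alpha_j\tau_k(b^{(j)}).$$
For these $k$, (7) and (8) give $K_k(W)\le Q_k(b)\le2K_k(b)$.

Since $K_k\le K_{k'}\le\sqrt2K_k$ whenever $k\le k'\le2k$, it follows that $K_k(W)\le2\sqrt2K_k(b)$ for every $k\le r$. Lemma 2 yields
$$\Omega(W)\le8\sqrt2\,\varphi(b)\le8\sqrt2\,(1+\|\beta\|_1)\le C\kappa(r).$$
For the statement about $\hat W$, take $\hat U$ attaining (2) and use $\mathcal L\ge0$. □

Part (c) is proved in Appendix A.

### 3.2 The Lower Bound

We first show that Lemma 3 has the right order. We then encode the extremal example in a symmetric norm. Below, $\beta_F$ is the restriction of $\beta$ to the coordinates in $F$.

**Lemma 4.** *Let $q\ge1$ be an integer and $n=q2^{q+1}$. There are nonempty sets $F_1,\dots,F_p\subseteq\mathbb N_n$, with $p\le8^q$, such that every $\beta\in\mathbb R^n_+$ satisfying $\|\beta_{F_l}\|_2\ge|F_l|/n$ for all $l$ has $\|\beta\|_1\ge q^{3/2}/28$.*

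*Proof.* For each $s\in\mathbb N_q$, divide $\mathbb N_n$ into $2^s$ equal blocks and each block into $2q$ equal cells. Include every union of $q$ cells from a single block. Such a set has size $2^{-s-1}n$. The total number of sets is at most $2^{q+1}\binom{2q}{q}\le8^q$.

Put $k_s=q2^{s-1}$ and delete the $k_s$ largest coordinates of $\beta$. At least $2^{s-1}$ blocks of level $s$ lose at most $q$ coordinates, and each of them retains $q$ whole cells. Therefore $\tau_{k_s}(\beta)^2\ge2^{s-1}4^{-s-1}$, that is, $\sqrt{k_s}\,\tau_{k_s}(\beta)\ge\sqrt q/4$.

Pad $\beta$ with zeros. Splitting the tail at the indices $k_u$ gives $\tau_{k_s}(\beta)\le\sum_{u\ge s}\sqrt{k_u}\,\beta^\downarrow_{k_u}$. Also $k_u\beta^\downarrow_{k_u}\le2\sum_{k_u/2<i\le k_u}\beta_i^\downarrow$. Summing over $s$, we find
$$\frac{q^{3/2}}4\le\sum_{u\ge1}k_u\beta^\downarrow_{k_u}\sum_{s\le u}2^{(s-u)/2}\le2(2+\sqrt2)\|\beta\|_1\le7\|\beta\|_1 .\qquad\square$$

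*Proof of Theorem 1(b).* By decreasing $c$, we may assume that $\min\{d,T\}$ is large. Let $q$ be the largest integer with $2^{2^{5q+4}}\le\min\{d,T\}$. Take the sets of Lemma 4, and put $\rho_l=|F_l|/n$ and $\Lambda=8^n$.

Choose disjoint sets $I_1,\dots,I_p\subseteq\mathbb N_{\min\{d,T\}}$ with $|I_l|=4^n\Lambda^{4l}$. This is possible because their total size is at most $2^{15np}$ and $np\le32^q$. For $0\le j\le n$, let $f_{lj}$ be the indicator of the first $4^j\Lambda^{4l}$ elements of $I_l$, normalized to Euclidean norm one. For $j\in\mathbb N_n$, define a vector and a diagonal $d\times T$ matrix by
$$b^{(j)}=\sum_{l:\,j\in F_l}\frac{f_{lj}}{\rho_l\Lambda^l},\qquad W_j=\operatorname{Diag}\Big(\sum_{l:\,j\in F_l}\frac{f_{l0}}{\rho_l\Lambda^l}\Big).$$
Let the unit ball of $\varphi$ be the convex hull of all signed permutations of the $b^{(j)}$.

Since $f_{lj}^2\prec f_{l0}^2$, the Schur–Horn theorem applied within each $I_l$ gives $\Omega(W_j)\le1$. Consequently
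$$W=\frac1n\sum_jW_j=\operatorname{Diag}\Big(\sum_l\Lambda^{-l}f_{l0}\Big)$$
has $\overline\Omega(W)\le1$. It suffices to show that $\Omega(W)\ge q^{3/2}/112$, and for this we may assume $\Omega(W)\le n$.

Let $b$ be the vector of row norms attaining (2). By the definition of $\varphi$, we can write $b=\sum_j\beta_jP_jb^{(j)}$, where $\beta\ge0$, $\|\beta\|_1=\Omega(W)$, and each $P_j$ is a convex combination of signed permutation matrices. Thus
$$b=\sum_lv_l,\qquad v_l=\frac1{\rho_l\Lambda^l}\sum_{j\in F_l}\beta_jP_jf_{lj}.$$
Each $P_j$ is a contraction for the 1-, 2- and $\infty$-norms. For $j\le j'$ we therefore have
$$|\langle P_jf_{lj},P_{j'}f_{lj'}\rangle|\le\|f_{lj}\|_1\|f_{lj'}\|_\infty=2^{j-j'}.$$
The matrix $(2^{-|j-j'|})$ has row sums at most $3$, so
$$\|v_l\|_2\le\sqrt3\,\rho_l^{-1}\Lambda^{-l}\|\beta_{F_l}\|_2.$$
From $\rho_l\ge1/n$ and $\|\beta\|_1\le n$ we also get $\|v_l\|_1\le n^22^n\Lambda^l$ and $\|v_l\|_2\le n^2\Lambda^{-l}$.

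Fix $l$ and take $k=\Lambda^{4l}$. By (6) and (7),
$$\begin{aligned}\Lambda^l\le S_k(\sigma(W))\le K_k(b)&\le\sum_{l'<l}\|v_{l'}\|_1+\Lambda^{2l}\sum_{l'\ge l}\|v_{l'}\|_2\\&\le\Lambda^l\Big(\frac{\sqrt3\,\|\beta_{F_l}\|_2}{\rho_l}+\frac{n^2(2^n+1)}{8^n-1}\Big).\end{aligned}$$
The last fraction is below $1/2$, since $n\ge4$. Hence $4\|\beta_{F_l}\|_2\ge\rho_l$ for every $l$. Lemma 4, applied to $4\beta$, gives $\Omega(W)=\|\beta\|_1\ge q^{3/2}/112$. □

## 4 A Constant-Factor Algorithm

The growing factor in Theorem 1 can be avoided by solving several convex problems. For each nonzero sorted vector $b$, define the norm
$$R_b(W)=\varphi(b)\max_{k\in\mathbb N_d}\frac{K_k(W)}{K_k(b)} .$$
Lemma 2, applied to a multiple of $b$, gives $\Omega\le4R_b$.

Fix $\eta\in(0,1]$ and let $p=\lceil\log_{1+\eta}(d/\eta)\rceil$. Let $\mathcal B_\eta$ consist of the sorted vectors whose entries lie in $\{(1+\eta)^{-j}:0\le j\le p\}$ and which are constant on each block $\{i:(1+\eta)^s\le i<(1+\eta)^{s+1}\}$, $s=0,1,\dots$.

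> **Algorithm 1** (*Feature Learning with a Symmetric Penalty*)
>
> **Input:** training sets, a symmetric norm $\varphi$, parameters $\gamma$ and $\eta$.
>
> 1. For each $b\in\mathcal B_\eta$, minimize $\mathcal L(W)+16\gamma R_b(W)^2$ over $W$.
> 2. Keep the pair $(\hat b,\hat W)$ with the smallest value.
> 3. By the constructions in Lemmas 1 and 2, find $\hat U\in\mathbf O^d$ with $\varphi(b(\hat U^\top\hat W))\le4R_{\hat b}(\hat W)$.
>
> **Output:** $\hat U$ and $\hat A=\hat U^\top\hat W$.

The algorithm uses $\varphi$ only through its values on $\mathcal B_\eta$. For the square or hinge loss, each problem in the first step is a semidefinite program of polynomial size.

**Theorem 2.** *Algorithm 1 solves $(2d/\eta)^{O(1/\eta)}$ convex problems, and its output satisfies*
$$\mathcal E(\hat A,\hat U)\le\min_{A,U}\big\{\mathcal L(UA)+16(1+4\eta)^2\gamma\,\varphi(b(A))^2\big\}\le16(1+4\eta)^2\min\mathcal E .$$

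*Proof.* An element of $\mathcal B_\eta$ is determined by a monotone sequence of length at most $p+1$ with $p+1$ possible values. Hence $|\mathcal B_\eta|\le4^{p+1}$. It remains to show that
$$\min_{b\in\mathcal B_\eta}R_b(W)\le(1+4\eta)\,\Omega(W)\qquad\text{for all }W.\tag{9}$$

Let $W\ne0$ and let $y$ be the sorted vector of row norms attaining (2). By homogeneity, assume $y_1=1$. Replace each entry of $y$ by the first entry of its block, and call the result $z$. Then $\#\{i:z_i>t\}\le(1+\eta)\#\{i:y_i>t\}$ for all $t\geq 0$. Since
$$S_k(z)=\int_0^\infty\min\{k,\#\{i:z_i>t\}\}\,dt,$$
Ky Fan's theorem gives $\varphi(z)\le(1+\eta)\varphi(y)$.

Rounding the entries of $z$ upwards produces $b\in\mathcal B_\eta$ with $y\le b\le(1+\eta)z+(\eta/d)\mathbf 1$. As $\varphi(\mathbf 1/d)\le\varphi(e_1)\le\varphi(y)$, we have $\varphi(b)\le(1+4\eta)\varphi(y)$. Finally $K_k(W)\le K_k(b)$ by (6), which proves (9). □

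The same norms give an explicit version of problem (3). The norm
$$R(W)=\min\Big\{\sum_{b\in\mathcal B_1}R_b(W_b):\sum_{b\in\mathcal B_1}W_b=W\Big\}$$
has a semidefinite representation of polynomial size. By $\Omega\le4R_b$ and (9), it satisfies $\overline\Omega/4\le R\le5\overline\Omega$.

Our last result shows that some constant loss is necessary. Its proof is in Appendix B.

**Theorem 3.** *There is an $\varepsilon_0>0$ such that approximating the optimal value of (1) within a factor $1+\varepsilon_0$ is NP-hard. This holds for the square loss with rational data, $d=17n$, $T=5n$, and the norms*
$$\varphi(x)=\max_{k\in\mathbb N_d}\frac{S_k(x)}{S_k(b^\circ)},\qquad b^\circ=(\underbrace{4,\dots,4}_{n},\underbrace{1,\dots,1}_{16n}).$$

## 5 Discussion

We have extended the equivalence theorem of [2] to all symmetric penalties, with a loss of optimal order. A single convex relaxation loses $\Theta((\log\log\min\{d,T\})^{3/2})$ in the regularizer in the worst case. Polynomially many convex problems lose only a constant, and an exact polynomial-time reformulation would imply P = NP.

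The closest work in machine learning is [2, 3, 14], where the penalties satisfy (5). The exact statement in Theorem 1(c) is a direct consequence of Schur's theorem, and we do not claim it as new. To our knowledge, no earlier work bounds the gap for general symmetric norms or establishes the approximability of (1).

Several of our tools come from other areas. The head and tail splitting in Lemma 2 is a finite-dimensional version of an argument of Lorentz and Shimogaki [12]. Cadilhac [7] studies tail majorization in interpolation theory and its relation to noncommutative inequalities; see also [8]. Lemma 3 uses the classical $1/2$-stable law, and the final summation in Lemma 4 is a form of Stechkin's inequality. Polynomial-size nets of sorted vectors are standard in algorithms for symmetric norms [1, 9]. The averaging of distribution functions in Appendix A reflects the $D$-convexity of Orlicz spaces [15]. The reduction in Appendix B starts from a problem of Guruswami [10], in the form given by Spielman and Zhang [16], who also pad their vectors to an isotropic system.

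We have not optimized the constants, and our lower bound becomes nontrivial only in very large dimensions. It would be useful to know the exact gap for ordered weighted norms and the best approximation ratio attainable in polynomial time. Penalties which depend on more than the Euclidean row norms also remain to be studied.

## A Proof of Theorem 1(c)

Under (5), the Schur–Horn theorem gives $\varphi(b(U^\top W))\ge\varphi(\sigma(W))$, with equality when $U$ diagonalizes $WW^\top$. Thus $\Omega=\varphi\circ\sigma$ is a norm and equals $\overline\Omega$. In the other two cases, let $\overline\Omega(W)=1$ and start from (8).

*Orlicz norms.* Put $\nu(t)=\sum_j\alpha_j\#\{i:b_i^{(j)}>t\}$. Let $b$ be the sorted vector with $\#\{i:b_i>t\}=\lceil\nu(t)\rceil$ for $t\ge0$. Integrating $(\lceil\nu\rceil-1)_+\le\nu\le\lceil\nu\rceil$ shows that, for every continuous nondecreasing $g$ with $g(0)=0$,
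$$\sum_{i\ge2}g(b_i)\le\sum_j\alpha_j\sum_ig(b_i^{(j)})\le\sum_ig(b_i).\tag{10}$$
Taking $g=\Phi$ gives $\varphi(b-b_1e_1)\le1$. Since $b_1\le\max_jb_1^{(j)}$, we obtain $\varphi(b)\le2$.

Now split each $b^{(j)}$ at height $\lambda=b_k$. By (8), Jensen's inequality and (10),
$$K_k(W)\le\sum_i(b_i-\lambda)_++\sqrt k\Big(\sum_i\min\{b_i,\lambda\}^2\Big)^{1/2}\le Q_k(b).$$
Lemma 2 gives $\Omega(W)\le8$.

*Ordered weighted norms.* Let $f_i$ be the indicator of $\mathbb N_i$ divided by $\sqrt i$. Each $b^{(j)}$ is a nonnegative combination of the $f_i$, and $\varphi$ is additive on sorted vectors. Write $z=\sum_j\alpha_jb^{(j)}=\sum_ic_if_i$ and $\mu_k=\sum_{i>k}c_i$. Then (8) gives
$$\sum_ic_i\varphi(f_i)\le1,\qquad K_k(W)\le\sum_ic_i\sqrt{\min\{i,k\}}\le S_k(z)+\sqrt k\,\mu_k .$$

For $u\in(0,\mu_0]$, let $i(u)$ be the index with $\mu_{i(u)}<u\le\mu_{i(u)-1}$. For each integer $s\ge0$, choose $u_s\in(2^{-s-1}\mu_0,2^{-s}\mu_0]$ minimizing $\varphi(f_{i(u)})$. The sorted vector $z'=\sum_s2^{-s-1}\mu_0f_{i(u_s)}$ satisfies
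$$\varphi(z')\le\int_0^{\mu_0}\varphi(f_{i(u)})\,du\le1 .$$

If $\mu_k>0$, choose $s$ with $\mu_k/2<2^{-s}\mu_0\le\mu_k$. Then $i(u_s)>k$, so $Q_k(f_{i(u_s)})\ge\sqrt k$ and $4Q_k(z')\ge\sqrt k\,\mu_k$. Hence, for all $k$,
$$K_k(W)\le S_k(z)+4Q_k(z')\le Q_k(z+4z').$$
Lemma 2 gives $\Omega(W)\le20$. □

## B Proof of Theorem 3

We use the following result [16, Lemma 3.2]. Consider families of $p$ four-element subsets of $\mathbb N_n$ in which each element lies in at most three sets, and let $G\in\{0,1\}^{p\times n}$ be the incidence matrix. For some absolute $\delta>0$, it is NP-hard to distinguish between the following cases:

- (Yes) $Gs=0$ for some $s\in\{\pm1\}^n$.
- (No) For every $s\in\{\pm1\}^n$, at least $\delta p$ entries of $Gs$ are nonzero.

After discarding unused elements, $p\ge n/4$. In the No case, therefore, $\|Gs\|_1\ge\delta n/2$ for every sign vector $s$. The row and column sums show that $G$ has operator norm at most $\sqrt{12}$.

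**Construction.** Fix a $4\times4$ Hadamard matrix whose first column consists of ones. We form $M\in\mathbb R^{n\times4n}$ as follows. Each set contributes four columns supported on that set, where they equal the columns of the Hadamard matrix divided by $4$. An element $j$ lying in $g_j$ sets contributes $4-g_j$ columns equal to $e_j/2$. Then $MM^\top=I$. For $s\in\mathbb R^n$, put
$$X(s)=\begin{pmatrix}3I&\operatorname{Diag}(s)M\\M^\top\operatorname{Diag}(s)&2I+M^\top M\end{pmatrix}.$$
The plane spanned by $(e_j,0)$ and $(0,M^\top e_j)$ is invariant, with eigenvalues $3\pm s_j$. The remaining $3n$ eigenvalues equal $2$, so the trace is $12n$.

We pad $T\times T$ matrices with zero rows to size $d\times T$, and write $\operatorname{trace}W=\sum_{t\le T}W_{tt}$. Let $\mathcal A_t$ be the affine space $\{X(s)e_t:s\in\mathbb R^n,\ Gs=0\}$. Take $\gamma=12n$ and
$$\mathcal L(W)=\sum_t\operatorname{dist}(w_t,\mathcal A_t)^2+\sum_t\big(X(0)_{tt}+1-W_{tt}\big)^2 .$$
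The orthogonal projectors involved are rational and computable in polynomial time. Thus $\mathcal L$ is a square loss with $d+1$ rational examples per task.

**The Yes case.** For a satisfying sign vector $s$, the matrix $X(s)$ has $n$ singular values equal to $4$ and $4n$ equal to $2$. Hence $(b^\circ)^2\prec\sigma(X(s))^2$ and $\Omega(X(s))\le1$. This gives $\min\mathcal E\le5n+12n=17n$.

**The No case.** Suppose that $\mathcal E(A,U)\le(17+\varepsilon)n$ with $0<\varepsilon<1$. We will find a sign vector $s'$ with $\|Gs'\|_1=O(\sqrt\varepsilon\,n)$, where all implied constants are absolute.

Put $W=UA$ and $\rho=\varphi(b(A))$. Expanding the squares gives
$$\mathcal E(A,U)\ge17n+\sum_t\operatorname{dist}(w_t,\mathcal A_t)^2+12n(\rho-1)^2+2(12n\rho-\operatorname{trace}W).\tag{11}$$
In particular $W\ne0$. Let $V=W/\rho$, $\sigma=\sigma(V)$ and $y=b(A)^\downarrow/\rho$. Then $y^2\prec\sigma^2$, and $S_k(y)\le S_k(b^\circ)$ for all $k$.

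*Step 1: the singular values.* For $x\geq 0$, let $h(x)=4x-4+(2-x)_+^2$, and let $H(x)=\sum_ih(x_i)$ for vectors. The function $h$ is convex and increasing, $h(0)=0$, and $h(\sqrt{\cdot})$ is concave. Therefore
$$28n=H(b^\circ)\ge H(y)\ge H(\sigma)=4\|V\|_{\rm tr}-20n+\sum_{i\le T}(2-\sigma_i)_+^2 .\tag{12}$$
It follows that $\operatorname{trace}V\le\|V\|_{\rm tr}\le12n$. Each of the last three terms of (11) thus lies in $[0,\varepsilon n]$. Hence $|\rho-1|\le\sqrt{\varepsilon/12}$ and $\operatorname{trace}V\ge(12-\varepsilon)n$. Returning to (12), we get
$$H(b^\circ)-H(y)\le4\varepsilon n,\qquad\sum_{i\le T}(2-\sigma_i)_+^2\le4\varepsilon n .$$

The sequence $h'(y_i)$ is nonnegative and nonincreasing, so summation by parts gives $\sum_ih'(y_i)(b_i^\circ-y_i)\ge0$. Consequently
$$H(b^\circ)-H(y)\ge\sum_i\big[h(b_i^\circ)-h(y_i)-h'(y_i)(b_i^\circ-y_i)\big].$$
Every bracket is nonnegative. For $i>n$ it equals $\min\{(y_i-1)^2,1\}$, which is at least $(y_i-1)^2/9$ because $y_i\le4$. Thus
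$$\tau_n(\sigma)\le\tau_n(y)\le(4+6\sqrt\varepsilon)\sqrt n .$$
At most $4n$ of the $\sigma_i$ with $i>n$ are nonzero, and $\|V\|_{\rm tr}\ge(12-\varepsilon)n$. By the Cauchy–Schwarz inequality,
$$S_n(\sigma)\ge4n-O(\sqrt\varepsilon\,n),\qquad\sum_{i\le T}(2-\sigma_i)_+=O(\sqrt\varepsilon\,n).\tag{13}$$

*Step 2: approximate symmetry.* Write $Y\approx Y'$ when $\|Y-Y'\|_{\rm tr}=O(\sqrt\varepsilon\,n)$. Let $V=ZP$ be a polar decomposition, with $Z^\top Z=I$ and $P=(V^\top V)^{1/2}$. If $J$ is the padded identity, then
$$\|(Z-J)P^{1/2}\|_F^2=2(\|V\|_{\rm tr}-\operatorname{trace}V)\le2\varepsilon n .$$
Since $\|P^{1/2}\|_F^2\le12n$, we obtain $W\approx V\approx P$.

Project each column $w_t$ onto $\mathcal A_t$ and call the result $\widetilde W$. By (11), $\|W-\widetilde W\|_F^2\le\varepsilon n$, so $\widetilde W\approx P$. For $j\le n$, column $j$ of $X(s)$ depends only on $s_j$. Hence there is an $s\in\mathbb R^n$ such that $\widetilde W$ agrees with $X(s)$ outside its upper right $n\times4n$ block, which we call $B$. The symmetry of $P$ now implies
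$$B\approx\operatorname{Diag}(s)M,\qquad X(s)\approx P.\tag{14}$$

*Step 3: rounding.* Let $E$ consist of the $p$ columns of $\operatorname{Diag}(s)M-B$ which correspond to the all-ones Hadamard columns. By the definition of $\mathcal A_t$, these columns of $B$ sum to zero. So column $l$ of $E$ is supported on the $l$-th set and sums to $(Gs)_l/4$. By (14),
$$\|Gs\|_1=4\big\langle G^\top\operatorname{Diag}(\operatorname{sign}Gs),E\big\rangle\le4\sqrt{12}\,\|E\|_{\rm tr}=O(\sqrt\varepsilon\,n).$$

Lidskii's theorem [4] bounds the 1-norm distance between the ordered eigenvalues of two symmetric matrices by the trace norm of their difference. Applying it to $X(s)$ and $P$, we deduce from (13) that
$$\sum_j(3+|s_j|)\ge4n-O(\sqrt\varepsilon\,n),\qquad\sum_j(|s_j|-1)_+=O(\sqrt\varepsilon\,n).$$
Together these give $\sum_j\big||s_j|-1\big|=O(\sqrt\varepsilon\,n)$. A sign vector $s'$ nearest to $s$ therefore satisfies
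$$\|Gs'\|_1\le\|Gs\|_1+3\|s-s'\|_1=O(\sqrt\varepsilon\,n).$$

For a sufficiently small absolute $\varepsilon$, this is impossible in the No case. It is thus NP-hard to distinguish $\min\mathcal E\le17n$ from $\min\mathcal E>(17+\varepsilon)n$. □

## References

1. A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn, and E. Waingarten. Approximate near neighbors for general symmetric norms. In *Proceedings of STOC*, 2017.
2. A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73:243–272, 2008.
3. A. Argyriou, C. A. Micchelli, M. Pontil, and Y. Ying. A spectral regularization framework for multi-task structure learning. In *Advances in Neural Information Processing Systems 20*, pages 25–32, 2007.
4. R. Bhatia. *Matrix Analysis*. Springer, 1997.
5. M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE: adaptive variable selection via convex optimization. *Annals of Applied Statistics*, 9:1103–1140, 2015.
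6. H. D. Bondell and B. J. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 64:115–123, 2008.
7. L. Cadilhac. Majorization, interpolation and noncommutative Khintchine inequalities. arXiv:1812.03861, 2018.
8. L. Cadilhac, F. Sukochev, and D. Zanin. Lorentz–Shimogaki–Arazy–Cwikel theorem revisited. arXiv:2009.02145, 2020.
9. D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of STOC*, 2019.
10. V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica*, 38:451–469, 2004.
11. T. Holmstedt. Interpolation of quasi-normed spaces. *Mathematica Scandinavica*, 26:177–199, 1970.
12. G. G. Lorentz and T. Shimogaki. Interpolation theorems for the pairs of spaces $(L^p,L^\infty)$ and $(L^1,L^q)$. *Transactions of the American Mathematical Society*, 159:207–221, 1971.
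13. A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.
14. A. M. McDonald, M. Pontil, and D. Stamos. New perspectives on $k$-support and cluster norms. *Journal of Machine Learning Research*, 17, 2016.
15. S. J. Montgomery-Smith and E. M. Semenov. Random rearrangements and operators. arXiv:math/9704213, 1997.
16. D. A. Spielman and P. Zhang. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482, 2022.
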